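# A Harmonic Law for Pilot Power in Interference-Limited WCDMA Networks with Path-Loss Gains

Claude

*Autonomous unpublished manuscript*

**Abstract –** A pilot signal in a fully loaded WCDMA network must overcome the interference of every cell. We ask how much pilot power this interference can force when the base stations are placed arbitrarily. We assume that noise is negligible and that gains decay as the β-th power of a metric distance. If individual pilots have no upper limit, we prove that the cells can always be ranked so that full coverage results from giving the k-th cell a constant times 1/k of the total power of the network. The constant does not depend on the size or layout of the network. For equal total powers, every term of this list is best possible up to a constant factor.

For planar networks with equal total powers, we then determine the order of the worst-case average pilot power. For β > 2, it is at most logarithmic in the normalized uniform pilot power, plus a term that is doubly logarithmic in the ratio of the largest to the smallest cell-bin distance. Both terms are necessary, and the bound fails for β ≤ 2. For β > 2 we also determine the worst case under a common upper limit of at least $3^\beta$ times the normalized uniform pilot power.

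## I. Introduction

Power spent on pilot signals in a Wideband Code Division Multiple Access (WCDMA) network is unavailable to user traffic. Under high load, a pilot competes with the transmissions of all base stations, so the power needed for coverage depends on their layout. In this paper, we study how large this need can become.

In [1], Värbrand and Yuan minimize the total pilot power subject to full coverage, assuming that all base stations transmit at full power. They also give a formula for the smallest uniform pilot power that provides coverage. In their case study, optimization saves more than half of the uniform power, and few cells receive a strong pilot. Limiting every pilot to the uniform value costs less than 1%. It is natural to ask what survives of these observations for an arbitrary layout. Is there one short-tailed list of pilot powers that always suffices, so that only its assignment to the cells depends on the network?

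Earlier work that we know of concerns the computation of good solutions for a given network. The authors of [2] adjust one pilot at a time, and the approach of [1] is developed further in [3]. If interference plus noise is the same everywhere, the problem is essentially that of covering points by balls at minimum cost. Approximation schemes are known for that problem in Euclidean space [4] and, in quasi-polynomial time, in general metrics [5]. See [6] for recent progress on the sum of radii. These results compare a solution with the optimum, and do not bound the optimum itself.

The closest results come from potential theory, since the received power $R$ is a Riesz potential. Cartan-type estimates go back to [7], and a general form is recorded in [8, eq. (4.4)]. For $m$ masses of sum $W$ in Euclidean space, they cover the set $\{R>\lambda\}$ by balls whose radii satisfy $\sum r^\beta=O(W\lambda^{-1}\log m)$. The balls are chosen for one threshold $\lambda$. A pilot setting has to work for all thresholds at once, because each location has its own interference.

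We prove such a simultaneous estimate, in every metric space. Any points $s_k$ with positive masses $P_k$ of sum $W$ can be numbered so that

$$\sum_{k=1}^m \frac{P_k}{d(p,s_k)^{\beta}}\;\le\; C\max_{1\le k\le m}\frac{W/k}{d(p,s_k)^{\beta}}\qquad\text{for all }p\notin\{s_1,\dots,s_m\}, \tag{1}$$

where $C$ depends only on $\beta$. Thus, for every $\lambda$, the balls of radii $(CW/(k\lambda))^{1/\beta}$ around the same centers $s_k$ cover $\{R>\lambda\}$. Summing the β-th powers of the radii recovers the order of the Cartan-type bound. To our knowledge, (1) is new. We use a refinement of it to compare optimized and uniform pilot power.

The proof rounds a fractional cut in a tree under a separate budget for each depth. This is the setting of fire containment, which is linked to covering by balls in [9]. The linear programming gap of fire containment is unbounded in general [10], and we obtain a constant by exploiting a monotonicity of our instances. Three tools are borrowed: sparsity of vertex solutions, as in [11], coloring nets to build a few trees, as in [12], and Whitney-type selection with Marcinkiewicz sums [13]. We prove everything that we use.

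Section II gives the system model, and Section III states the questions. The harmonic law is presented in Section IV, and the comparison with uniform pilot power in Section V. Section VI concludes. The longer proofs are in the appendices.

## II. System Model

We use the model of [1], with $m$ cells and $n$ bins. Cell $i$ transmits with total power $P_i^{Tot}>0$, of which $x_i$ goes to the pilot. Let $g_{ij}$ be the gain from cell $i$ to bin $j$, and let $\nu_j$ be the noise in bin $j$. Put

$$W=\sum_k P_k^{Tot},\qquad R_j=\sum_k P_k^{Tot}g_{kj},\qquad q_{ij}=\frac{R_j+\nu_j}{g_{ij}}.$$

Given the orthogonality parameter $\alpha\in(0,1)$ and the threshold $\gamma_0$, the pilot of cell $i$ covers bin $j$ if

$$g_{ij}x_i\ge\gamma_0\Big(\alpha(P_i^{Tot}-x_i)g_{ij}+\sum_{k\ne i}P_k^{Tot}g_{kj}+\nu_j\Big).$$

With $\kappa=\gamma_0/(1+\gamma_0\alpha)$, this reads

$$x_i\ge P_{ij}=\kappa\big(q_{ij}-(1-\alpha)P_i^{Tot}\big). \tag{2}$$

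Since $q_{ij}\ge P_i^{Tot}$, we have

$$\alpha\kappa\,q_{ij}\le P_{ij}\le\kappa\,q_{ij}. \tag{3}$$

In a *path-loss instance*, cells and bins are located in a metric space, all cell-bin distances $d_{ij}$ are positive, and $g_{ij}=d_{ij}^{-\beta}$ for a fixed $\beta>0$. Several cells may share a location.

General metrics also accommodate multi-slope propagation laws. Suppose that $g_{ij}=\psi(d_{ij})$, where $\psi$ is positive and nonincreasing and $r^\beta\psi(r)$ is nondecreasing. Then $\psi^{-1/\beta}$ is nondecreasing and subadditive, so applying it to the nonzero distances gives a path-loss instance.

Throughout, $\log$ has base 2, and constants hidden in $O$, $\Omega$ and $\Theta$ depend only on $\beta$.

## III. The Worst-Case Problem

### A. Problem definition

In view of (3), we give each cell a *level* $z_i\ge0$, and say that cell $i$ covers bin $j$ if $z_i\ge q_{ij}$. Levels that cover all bins yield covering pilot powers $x_i=\kappa z_i$. If $Z^*$ is the minimum sum of covering levels, the minimum total pilot power lies between $\alpha\kappa Z^*$ and $\kappa Z^*$. No upper limit is imposed on individual pilots until Section V-B.

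Interference and noise can be treated separately. Let $Z_I$ and $Z_N$ be the optima obtained by replacing $R_j+\nu_j$ with $R_j$ and with $\nu_j$, respectively. Twice the componentwise maximum of the two solutions covers the original instance, so

$$\max\{Z_I,Z_N\}\le Z^*\le 2(Z_I+Z_N).$$

Our subject is $Z_I$, and **from now on $\nu_j=0$ for all bins.**

Suppose that all total powers equal 1. We call a list $z_1\ge\dots\ge z_m>0$ *universal* for a class of instances if every $m$-cell instance in the class is covered by some one-to-one assignment of these levels to its cells. Our first question is how small a universal list can be.

### B. Uniform pilot power

As in [1], the smallest common level that gives full coverage is

$$Z^U=\max_j u_j,\qquad u_j=\min_i q_{ij}.$$

Our second question is how large the optimized average $Z^*/m$ can be in terms of $Z^U$.

By a *planar instance* we mean a path-loss instance in the Euclidean plane with all total powers equal to 1. Its *range* is $\log(\max d_{ij}/\min d_{ij})$, which is proportional to the spread of the gains in decibels. For $M,U,L\ge2$, let $A(M,U,L)$ be the supremum of $Z^*/m$ over planar instances with

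- at most $M$ cells,
- uniform level $Z^U\le U$, and
- range at most $L$.

The number of bins is unrestricted.

## IV. A Universal List of Pilot Powers

### A. The harmonic law

**Proposition 1** *Let $C=2^{12(\beta+1)}$. In every noise-free path-loss instance, the cells can be given distinct ranks $\mathrm{rk}(i)\in\{1,\dots,m\}$ so that every bin $j$ has a cell $i$ satisfying both*

$$q_{ij}\le \frac{CW}{\mathrm{rk}(i)} \tag{4}$$

*and*

$$R_j\le C\sum_k P_k^{Tot}\min\{g_{kj},g_{ij}\}. \tag{5}$$

*In particular, the levels $CW/\mathrm{rk}(i)$ give full coverage, and $Z^*\le CW(1+\ln m)$.*

**Proof** Given in Appendix I.

Condition (5) says that a constant share of the received power remains when all gains are truncated at that of the covering cell. We need it in Section V.

The ranking in (4) can be chosen independently of the bins. If each of the $m!$ rankings failed at some point of the space, these points would form an instance contradicting the proposition. This proves (1).

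### B. Optimality

For unit total powers, the list $z_k=Cm/k$ is universal for path-loss instances. None of its terms can be improved in order, and some assumption on the gains is necessary.

**Proposition 2** *Let all total powers equal 1.*

*(a) A list that is universal for path-loss instances on a line has $z_k\ge\lfloor m/k\rfloor$ for every $k$.*

*(b) A list is universal for arbitrary positive gains if and only if $\sum_k1/z_k\le1$. Its sum is then at least $m^2$.*

**Proof** (a) Divide the cells among $k$ sites, with at least $\lfloor m/k\rfloor$ at each. Put a bin at distance 1 from each site. If the sites are far enough apart, even the level $z_1$ cannot reach the bin of another site. Each site therefore needs a cell of level at least $\lfloor m/k\rfloor$.

(b) An uncovered bin has $g_{ij}/R_j<1/z_i$ for every cell $i$, where $z_i$ is the level assigned to that cell. Summing gives $\sum1/z_i>1$. Conversely, suppose that this sum exceeds 1. For each assignment, create a bin with gains $g_{ij}=1/z_i$. Every assignment then fails at its own bin. The bound $m^2$ follows from the Cauchy–Schwarz inequality. ■

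The smallest universal average level is thus $m$ for arbitrary gains and $\Theta(\log m)$ for path-loss gains.

## V. Comparison with Uniform Pilot Power

### A. No upper limit on the pilots

**Proposition 3** *For $M,U,L\ge2$,*

$$A(M,U,L)=\begin{cases}\Theta\big(\min\{U,\;L,\;\log M\}\big), & 0<\beta\le2,\\[2pt] \Theta\big(\min\{U,\;L,\;\log M,\;\log U+\log L\}\big), & \beta>2.\end{cases}$$

**Proof** The upper bounds are proved in Appendix II and the lower bounds in Appendix III.

For exponents above the free-space value 2, optimization therefore reduces a uniform level $U$ to an average of $O(\log U+\log L)$, whatever the number of cells. The threshold 2 is exact. For $L=U$ and $M=2^U$, the worst-case average is $\Theta(U)$ if $\beta\le2$ and $\Theta(\log U)$ if $\beta>2$.

The term $\log L$ cannot be removed. For $L=M=2^U$, the worst-case average is $\Theta(U)$ for every exponent.

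### B. A common upper limit

For equal total powers, (2) shows that a common limit on the pilot powers is equivalent to a common limit on the levels. For example, with unit total powers, the physical limit $x_i\le1$ corresponds to $z_i\le1+1/\gamma_0$.

The case study in [1] uses the uniform pilot power itself as a limit. In the worst case this is very expensive. Place $m$ cells evenly on the unit circle, with a bin halfway between each cell and the center. By symmetry, $u_j=Z^U$ for all bins, and each bin has a unique nearest cell. Under the limit $Z^U$, all cells must use the level $Z^U$. All distances lie in $[1/2,3/2]$, however, so a single cell at level $3^\beta Z^U$ covers everything. The limit costs a factor of at least $m/3^\beta$.

We next determine how much headroom is needed. Let $A_K(U,L)$ be the supremum of the minimum average level subject to $z_i\le KU$, taken over planar instances of any size with $Z^U\le U$ and range at most $L$.

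**Proposition 4** *For $\beta>2$, $K\ge3^\beta$ and $U,L\ge2$,*

$$A_K(U,L)=\Theta\Big(\min\Big\{U,\;L,\;\log U+\log L+\frac{L}{K^{1-2/\beta}}\Big\}\Big).$$

**Proof** The upper bound is proved in Appendix II and the lower bound in Appendix III.

In particular, the headroom $K=\max\{3^\beta,L^{\beta/(\beta-2)}\}$ suffices for the logarithmic bound of Proposition 3.

## VI. Conclusions and Future Research

We have bounded the pilot power that interference can force in a fully loaded network with path-loss gains. A harmonic list of levels covers every layout, and for equal total powers it is optimal term by term, up to a constant factor. For planar networks with equal total powers, we found the order of the worst-case average level, which changes at $\beta=2$.

These results are scaling laws. Our constant $C$ is far too large to predict the saving in a 60-cell network such as that of [1], and the best constant for the plane remains to be found. Two further open problems are the worst case for limits with $1<K<3^\beta$, and the extension of Section V to unequal total powers.

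## Appendix I: Proof of Proposition 1

Let $\mu$ be the probability measure on the cells given by $\mu_i=P_i^{Tot}/W$. We prove a marking lemma for trees, apply it to gains with a tree structure, and then reduce path-loss gains to that case.

### A. Marking a tree

Let $\mathcal V_1,\dots,\mathcal V_H$ be partitions of the cells, each refining the previous one. We regard the blocks of $\mathcal V_h$ as the nodes of depth $h$ in a forest, and write $v_h(x)$ for the one containing cell $x$. Each node has a label $\ell(v)\in\mathbb Z\cup\{\infty\}$, and $\ell(v_h(x))$ is nondecreasing in $h$ for every $x$.

**Lemma 1** *One can mark at most $10\cdot2^h$ nodes at each depth $h$ so that, for every cell $x$ and label $l$ with*

$$\sum_{h:\ \ell(v_h(x))=l}2^h\mu(v_h(x))\ge\frac14, \tag{6}$$

*some node in this sum is marked.*

**Proof:** For a node $v$ of depth $h$, put $y(v)=2^{h+2}\mu(v)$. Let $\sigma(v)=1-\sum y(u)$, where $u$ runs over the proper ancestors of $v$ that have the same label as $v$. Call $v$ *open* if none of these ancestors is marked.

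We mark one depth at a time, maintaining $\sigma(v)>0$ for open nodes. Put $b(v)=1/\sigma(v)$ if $v$ is open, and $b(v)=0$ otherwise. For $h\le e\le H$, let

$$\mu_e(v)=\mu\{x\in v:\ \ell(v_e(x))=\ell(v)\}.$$

Then $\mu_h(v)=\mu(v)$. Since labels are monotone, $\mu_e(v)$ is nonincreasing in $e$. We also maintain

$$\Phi_h(e):=\sum_{v\in\mathcal V_h}(b(v)-1)\mu_e(v)\le1-2^{1-h},\qquad h\le e\le H. \tag{7}$$

At depth 1 we have $\sigma=b=1$, so both invariants hold.

Assume that they hold at depth $h$. The function $\Psi(e)=\sum_{v\in\mathcal V_h}b(v)\mu_e(v)$ is nonincreasing, and by (7) its values lie in $[0,2)$. For each value taken by $\lfloor2^h\Psi(e)\rfloor$, select the smallest $e$ attaining it. The selected indices form a set $E$ with $|E|\le2^{h+1}$.

Put $\pi_v=y(v)b(v)$ for $v\in\mathcal V_h$, so that $\sum_v\pi_v=2^{h+2}\Psi(h)<2^{h+3}$. Mark all nodes with $\pi_v\ge1$, and let $\mathcal O$ be the set of remaining open nodes of depth $h$. For $v\in\mathcal O$ we have $\sigma(v)>y(v)$, and we put

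$$b^+(v)=\frac1{\sigma(v)-y(v)}=\frac{b(v)}{1-\pi_v}.$$

Consider the polytope of vectors $\xi\in[0,1]^{\mathcal O}$ satisfying

$$\sum_{v\in\mathcal O}\xi_v=\sum_{v\in\mathcal O}\pi_v,\qquad \sum_{v\in\mathcal O}(1-\xi_v)b^+(v)\mu_e(v)=\sum_{v\in\mathcal O}b(v)\mu_e(v)\quad(e\in E).$$

It contains $(\pi_v)_{v\in\mathcal O}$, so it has a vertex $\xi$. At most $|E|+1$ coordinates of a vertex are fractional. Mark every $v$ with $\xi_v>0$. The number of marks at depth $h$ is an integer not exceeding $\sum_v\pi_v+|E|+1<10\cdot2^h+1$, as required.

Let $b'(v)=b^+(v)$ for unmarked $v\in\mathcal O$, and $b'(v)=0$ for all other nodes of depth $h$. The function $\Psi'(e)=\sum_vb'(v)\mu_e(v)$ is nonincreasing, and $\Psi'\le\Psi$ on $E$. For any $e$, let $e'\le e$ be the member of $E$ with the same value of $\lfloor2^h\Psi\rfloor$. Then

$$\Psi'(e)\le\Psi'(e')\le\Psi(e')\le\Psi(e)+2^{-h}.$$

A child $u$ of $v$ with a larger label has $\sigma(u)=b(u)=1$. A child with the same label is open exactly when $v$ is an unmarked member of $\mathcal O$, and then $\sigma(u)=\sigma(v)-y(v)>0$. In all cases, such a child has $b(u)=b'(v)$. For $e>h$, the values $\mu_e(u)$ of these children sum to $\mu_e(v)$. Hence

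$$\Phi_{h+1}(e)=\sum_{v\in\mathcal V_h}(b'(v)-1)\mu_e(v)\le\Phi_h(e)+2^{-h},$$

and both invariants hold at depth $h+1$.

Finally, suppose that (6) holds and none of its nodes is marked. The deepest of them is then open and has $y(v)\ge\sigma(v)$. Thus $\pi_v\ge1$ and $v$ is marked, a contradiction. ■

### B. Hierarchical gains

Let $X$ be the disjoint union of the cells and the bins. A *hierarchical gain* is a symmetric function $G:X\times X\to(0,\infty]$ that is infinite exactly on the diagonal and satisfies

$$G(x,x'')\ge\min\{G(x,x'),G(x',x'')\}.$$

For $x\in X$, put $F_x(t)=\sum_k\mu_k\min\{G(x,k),t\}$, where $k$ runs over the cells.

**Lemma 2** *For every hierarchical gain there are sets of cells $N_0,N_1,\dots$ with $|N_h|\le14\cdot2^h$ such that every bin $j$ has an index $h$ and a cell $i\in N_h$ with*

$$2^{-h}G(i,j)\ge\frac{F_j(\infty)}{16}\qquad\text{and}\qquad F_j(G(i,j))\ge\frac{F_j(\infty)}{16}.$$

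**Proof:** For a cell $x$, let $S_x(t)$ be the set of cells $k$ with $G(x,k)\ge t$. For each $t$ these sets form a partition, which becomes finer as $t$ grows. We have

$$F_x(t)=\int_0^t\mu(S_x(s))\,ds.$$

Thus $F_x$ is concave, continuous and strictly increasing. The ratio $F_x(t)/t$ equals 1 near zero, is strictly decreasing once it is below 1, and tends to $\mu_x$.

Put $t_0(x)=0$. For $h\ge1$, let $t_h(x)$ be the unique positive solution of $F_x(t)=2^{-h}t$ if $2^{-h}>\mu_x$, and let $t_h(x)=\infty$ otherwise. For finite $t$,

$$F_x(t)\le2^{-h}t\ \text{ if }t\ge t_h(x),\qquad F_x(t)\ge2^{-h}t\ \text{ if }t\le t_h(x). \tag{8}$$

Choose $H\ge1$ with $2^{-H}\le\min_x\mu_x$, and let $v_h(x)=S_x(t_h(x))$ for $1\le h\le H$. If $k\in v_h(x)$, then $F_k=F_x$ up to $t_h(x)$, so $t_h(k)=t_h(x)$ and $v_h(k)=v_h(x)$. These sets therefore form successively finer partitions. Give $v_h(x)$ the label $\lfloor\log_4F_x(t_h(x))\rfloor$, or $\infty$ if $t_h(x)=\infty$. The labels are well defined and monotone, so Lemma 1 applies.

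Put into $N_h$ one cell from each marked node of depth $h$, if there are any. Add one cell from each inclusion-minimal set among the sets $S_x(t)$ of measure at least $2^{-h-2}$. These minimal sets are disjoint, so $|N_h|\le(10+4)2^h$.

Fix a bin $j$. Let the cell $x$ maximize $G(x,j)$, and denote the maximum by $\tau$. The hierarchical inequality gives $G(k,j)=\min\{G(k,x),\tau\}$ for every cell $k$. Hence $F_j(t)=F_x(\min\{t,\tau\})$.

Choose $\lambda=4^l$, with $l\in\mathbb Z$, such that $4\lambda\le F_j(\infty)<16\lambda$. Define $s_1<s_2<s_4\le\tau$ by $F_x(s_c)=c\lambda$, and write $t_h=t_h(x)$. It suffices to find $h$ and $t\in[s_1,s_4]$ such that $t\ge t_h$ and $S_x(t)$ contains a cell $i\in N_h$. Indeed, we then have $G(i,j)\ge t$, and (8) gives $2^{-h}t\ge F_x(t)=F_j(t)\ge\lambda$.

*Case 1: no $t_h$ lies in $[s_1,s_2]$.* Then $t_h<s_1<s_2<t_{h+1}$ for some $h\ge0$. By the integral formula and (8),

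$$\mu(S_x(s_1))\ge\frac{\lambda}{s_2-s_1}\ge\frac{F_x(s_2)}{2s_2}\ge2^{-h-2}.$$

So $S_x(s_1)$ meets $N_h$, and we take $t=s_1$.

*Case 2: some $t_h$ lies in $[s_1,s_2]$.* The nodes $v_h(x)$ with label $l$ are those with $t_h\in[s_1,s_4)$. Their depths form a range $a,\dots,a'$ with $t_a\le s_2$. By the integral formula and (8),

$$2\lambda\le F_x(s_4)-F_x(t_a)\le\sum_{h=a}^{a'}\mu(v_h(x))\min\{t_{h+1},s_4\}\le\sum_{h=a}^{a'}\mu(v_h(x))\,2^{h+1}\cdot4\lambda.$$

This is (6). One of these nodes $v_h(x)$ is therefore marked, and we take $t=t_h$. ■

### C. Path-loss gains

**Lemma 3** *Let $J=\lfloor2\cdot8^\beta\rfloor$. Every path-loss instance has hierarchical gains $G^1,\dots,G^J$ such that $G^c(i,j)\le g_{ij}$ for all $c,i,j$, and for every bin $j$,*

$$\sum_{c=1}^J\sum_i\mu_iG^c(i,j)\ge\frac{R_j}{2\cdot64^\beta\,W}.$$

**Proof:** Let $B(x,r)$ denote a closed ball in $X$. For a bin $j$ and $l\in\mathbb Z$, put $a_l(j)=8^{-l\beta}\mu(B(j,8^l))$. Summing a geometric series for each cell gives

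$$\frac{8^{-\beta}}{1-8^{-\beta}}\cdot\frac{R_j}{W}\le\sum_la_l(j)<\infty. \tag{9}$$

Call $j$ *good at scale $l$* if $a_l(j)>0$ and $a_{l+1}(j)\le2a_l(j)$. At every other scale, $a_l(j)\le a_{l+1}(j)/2$. The good scales thus contribute at least half of the sum in (9).

Let $Y_l$ be a maximal set of bins that are good at scale $l$ and have pairwise distances greater than $2\cdot8^l$. Call two members adjacent if their distance is at most $7\cdot8^l$. In any nonempty subset of $Y_l$, consider a member $y$ minimizing $\mu(B(y,8^l))$. The balls of radius $8^l$ around $y$ and its neighbors in the subset are disjoint. They lie in $B(y,8^{l+1})$, whose measure is at most $2\cdot8^\beta\mu(B(y,8^l))$. Hence $y$ has at most $J-1$ neighbors in the subset. It follows that $Y_l$ has a proper coloring with colors $1,\dots,J$.

Fix a color $c$. Join two points of $X$ if they lie in a common ball $B(y,3\cdot8^k)$, where $k\le l$ and $y$ has color $c$ in $Y_k$. Call the connected components *$l$-clusters*.

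We show by induction that $l$-clusters have diameter at most $8^{l+1}$. For very negative $l$ there are no such balls, and the clusters are singletons. Two balls of scale $l$ and color $c$ are more than $8^l$ apart, so no $(l-1)$-cluster meets both. An $l$-cluster is therefore either an $(l-1)$-cluster or the union of the $(l-1)$-clusters meeting one such ball. Its diameter is at most $(6+2)8^l$.

For distinct $x,x'\in X$, let $l$ be the first scale at which they share a cluster, with $l=\infty$ if there is none. Put

$$G^c(x,x')=\max\Big\{8^{-(l+1)\beta},\ \min_{i,j}g_{ij}\Big\}.$$

This defines a hierarchical gain, and the diameter bound gives $G^c(i,j)\le g_{ij}$. Moreover, $G^c(i,j)$ is at least the sum of $(1-8^{-\beta})8^{-(l+1)\beta}$ over all scales $l$ at which $i$ and $j$ share a cluster of color $c$.

If $j$ is good at scale $l$, it lies within $2\cdot8^l$ of some $y\in Y_l$. For the color of $y$, the $l$-cluster of $j$ then contains $B(j,8^l)$. Consequently,

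$$\sum_c\sum_i\mu_iG^c(i,j)\ge(1-8^{-\beta})\,8^{-\beta}\cdot\frac12\sum_la_l(j),$$

and (9) completes the proof. ■

**Proof of Proposition 1:** Apply Lemma 2 to each $G^c$, obtaining sets $N_h^c$. List their cells in order of increasing $h$, omitting repetitions, and put any remaining cells last. A cell of $N_h^c$ then has rank at most $28J\cdot2^h$.

For a bin $j$, Lemma 3 gives a color $c$ with $F_j^c(\infty)\ge R_j/(2J\,64^\beta W)$. Let $i\in N_h^c$ be the cell provided by Lemma 2. Its first inequality gives

$$g_{ij}\ge G^c(i,j)\ge\frac{2^hR_j}{32J\,64^\beta W}\ge\frac{\mathrm{rk}(i)\,R_j}{896J^2\,64^\beta W}.$$

Since $896J^2\,64^\beta\le C$, this proves (4). Its second inequality gives

$$\sum_k\mu_k\min\{g_{kj},g_{ij}\}\ge F_j^c(G^c(i,j))\ge\frac{R_j}{32J\,64^\beta W},$$

which proves (5). ■

## Appendix II: Upper Bounds in Propositions 3 and 4

### A. All exponents

The uniform solution gives $Z^*/m\le U$, and Proposition 1 gives $Z^*/m=O(\log M)$.

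Since the range is at most $L$, every $q_{ij}$ is at least $m2^{-\beta L}$. In Proposition 1, cells of rank above $C2^{\beta L}$ therefore cover nothing, and their levels can be set to zero. The remaining levels sum to $O(mL)$.

### B. Exponents above two

Let $\beta>2$ and $\theta=1-2/\beta$. Put $\rho_j=\min_id_{ij}$, so that

$$u_j=R_j\rho_j^\beta=\sum_k(\rho_j/d_{kj})^\beta\le U.$$

**Lemma 4** *Every set $\mathcal B$ of bins in a planar instance of range at most $L$ has a subset $\mathcal B'$ with the following properties.*

*(a) If a nearest cell of each $j\in\mathcal B'$ has level at least $3^\beta u_j$, then $\mathcal B$ is covered.*

*(b) For every cell $k$, we have $\sum_{j\in\mathcal B'}(\rho_j/d_{kj})^2\le100(L+1)$.*

**Proof:** Scan $\mathcal B$ in order of nonincreasing $\rho$. Select a bin unless it lies within $\rho_j/2$ of an already selected bin $j$.

A bin within $\rho_j/2$ of $j$ is at distance at least $d_{kj}/2$ from each cell $k$. It thus receives power at most $2^\beta R_j$. It also lies within $3\rho_j/2$ of each nearest cell of $j$, which proves (a).

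The disks of radius $\rho_j/4$ around the selected bins are disjoint. Those with $r\le d_{kj}<2r$ lie within distance $5r/2$ of cell $k$. Comparing areas gives $\sum\rho_j^2\le100r^2$ for these bins. At most $L+1$ such distance intervals are needed, which proves (b). ■

First apply Lemma 4 to all bins. Since $u_j\le\sum_k(\rho_j/d_{kj})^2$, we get a solution of total $O(mL)$ with levels at most $3^\beta U$. So the bound $O(L)$, like the bound $U$, holds under the limit of Proposition 4.

Next let $K'\ge1$, and set $z_i=\min\{Cm/\mathrm{rk}(i),\,K'U\}$. These levels sum to at most

$$C\int_0^m\min\{m/s,\,K'U\}\,ds=Cm\,(1+\ln(K'U)).$$

Let $\mathcal B$ be the set of bins left uncovered. For $j\in\mathcal B$, the cell $i$ of Proposition 1 must have $q_{ij}>K'U\ge K'u_j$, so $g_{ij}\rho_j^\beta<1/K'$. Multiply (5) by $\rho_j^\beta$, and use $\min\{a,b\}\le a^{2/\beta}b^\theta$. This gives

$$u_j\le C\sum_k\min\{(\rho_j/d_{kj})^\beta,\,1/K'\}\le\frac{C}{(K')^\theta}\sum_k(\rho_j/d_{kj})^2.$$

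By Lemma 4, we can cover $\mathcal B$ at an additional cost of $O(mL/(K')^\theta)$. The resulting levels are at most $\max\{K',3^\beta\}U$, and their average is

$$O\big(\log(K'U)+L/(K')^\theta\big).$$

Take $K'=L^{1/\theta}$ for Proposition 3, and $K'=\min\{K,L^{1/\theta}\}$ for Proposition 4. ■

## Appendix III: Lower Bounds in Propositions 3 and 4

An instance with one cell and one bin has average level 1. In each construction, we may therefore assume that the bound to be proved exceeds a suitable constant.

### A. Exponents up to two

Let $\beta\le2$, $b=4^{1/\beta}\ge2$ and $h\ge1$. Place one cell at each of the $m=4^h$ points $\sum_{l=1}^h\epsilon_lb^l$, where $\epsilon_l\in\{0,1\}^2$. Place a bin at distance $1/2$ to the right of each cell.

For $0\le l\le h$, an *$l$-group* consists of the $4^l$ cells sharing $\epsilon_{l+1},\dots,\epsilon_h$. Its diameter is at most $3b^l$, and the lower left corners of different $l$-groups are at least $2b^l$ apart. By comparing areas, a disk of radius $b^l$ meets at most 25 such groups. Hence a disk of radius $r\ge1/2$ contains at most $100r^\beta$ cells, and likewise at most $100r^\beta$ bins.

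All cell-bin distances lie in $[1/2,4b^h]$, so the range is $O(h)$. Each distance interval $[r,2r)$ contributes $O(1)$ to $R_j$. Conversely, for $l=1,\dots,h$, passing from the $(l-1)$-group of the cell next to bin $j$ to its $l$-group adds $3\cdot4^{l-1}$ cells within distance $4b^l$. These contribute $\Omega(1)$. Thus $R_j=\Theta(h)$ for all $j$, and $Z^U=O(h)$.

A cell of level $t$ covers only bins with $d_{ij}^\beta=O(t/h)$, and there are $O(t/h)$ of them. Therefore $Z^*=\Omega(mh)$. Choosing $h$ as a small multiple of $\min\{U,L,\log M\}$ proves Proposition 3 for $\beta\le2$.

### B. Exponents above two

Let $\beta>2$ and $h\ge1$. We use two versions of one construction. In the *plain* version, $V=1$ and $n_l=1$. In the *satellite* version, $V=h$ and $n_l=2^l$. Put $s_1=1$ and $s_{l+1}=4^{n_l+1}s_l$.

Place $V$ cells at each site $(\sum_{l=1}^h\epsilon_ls_l,\,0)$, where $\epsilon_l\in\{0,1\}$. For $1\le l\le h$, an *$l$-group* consists of the $2^l$ sites sharing $\epsilon_{l+1},\dots,\epsilon_h$. Above its leftmost site, place $n_l$ bins *of order $l$*, at heights $D=4^as_l$ for $0\le a<n_l$. Note that $s_l\le D\le s_{l+1}/16$.

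In the satellite version, each such bin also gets one extra cell, its *satellite*, at distance $2^{-l/\beta}D$ directly above it. We regard a group as containing its own bins and satellites and those of its subgroups. An $l$-group then contains at most $2V2^l$ cells.

Consider a bin $j$ of order $l$ and height $D$, and a cell $i$ other than its satellite. Let $k\ge l$ be least such that a $k$-group contains both. We claim that

$$d_{ij}\ge16^{k-l}D/2. \tag{10}$$

If $k=l$, the height of $i$ is at most $D/2$ or at least $4D$. If $k>l$, then either $i$ is a satellite of order $k$, at height at least $s_k$, or it lies in the other $(k-1)$-subgroup, at horizontal distance at least $s_k/2$. In both cases $d_{ij}\ge s_k/2\ge16^{k-l}D/2$. This proves (10).

The sites in the $l$-group of $j$ are within distance $2D$ of $j$, so $R_j\ge V2^l(2D)^{-\beta}$. With (10), this gives

$$q_{ij}\ge4^{-\beta}V\,2^l\,4^{k-l}. \tag{11}$$

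The satellite of $j$ needs a level of at least $2^{-\beta}V$ to cover $j$.

Give each bin of order $l$ the weight $V2^l/n_l$. The total weight is $hV2^h\ge hm/2$. Consider a cell of level $t$, and put $t'=4^\beta t/V$. If the cell is a satellite and covers its own bin, that bin has weight $V\le2^\beta t$.

By (11), the cell covers other bins of order $l$ only if $2^l\le t'$. The groups containing the cell are nested, so these bins lie in a single $k$-group with $2^k\le\sqrt{2^lt'}$. Their weight is at most $V2^k$. Summing over $l$ gives at most

$$V\sqrt{t'}\sum_{l:\,2^l\le t'}2^{l/2}\le4Vt'=4^{\beta+1}t.$$

A cell of level $t$ thus covers weight $O(t)$, and $Z^*/m=\Omega(h)$ in both versions.

In the plain version, $Z^U\le m=2^h$ and the range is at most $4h$. Hence

$$A(M,U,L)=\Omega(\min\{\log M,\ \log U,\ L\}). \tag{12}$$

In the satellite version, $m=2h2^h$. All cell-bin distances lie in $[2^{-h},s_{h+1}]$, so the range is $O(2^h)$. By (10), each bin is covered by its satellite at a level of at most

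$$1+2^{-l}D^\beta\sum_{k\ge l}2V2^k\,(16^{k-l}D/2)^{-\beta}=O(h).$$

Hence

$$A(M,U,L)=\Omega(\min\{\log M,\ U,\ \log L\}). \tag{13}$$

One of the minima in (12) and (13) is at least half of $\min\{U,L,\log M,\log U+\log L\}$. This completes the proof of Proposition 3.

### C. A common upper limit

Let $\beta>2$ and $\theta=1-2/\beta$. A limit cannot decrease the optimum, so Proposition 3 with $M\ge2^U$ gives

$$A_K(U,L)=\Omega(\min\{U,\ L,\ \log U+\log L\}).$$

It remains to prove $A_K(U,L)=\Omega(\min\{U,L/K^\theta\})$. We may assume that $U$ and $L/K^\theta$ both exceed large constants.

Place $Q=\lfloor6^\beta KU\rfloor+1$ cells at the origin. Define $\delta$ by $Q(2\delta)^\beta=U/4$, so that $\delta<1/12$ and $\delta=\Theta(K^{-1/\beta})$. Let

$$\Gamma=\big((1,1)+4\delta\,\mathbb Z^2\big)\cap[1,2]^2,\qquad N=|\Gamma|,\qquad T=\lfloor\min\{L/4,\ Q/N\}\rfloor.$$

We have $\delta^{-2}/16\le N\le\delta^{-2}$. Thus $Q/N\ge Q\delta^\beta=\Omega(U)$, and $T\ge1$. For $e=0,\dots,T-1$, let *patch $e$* consist of bins at $4^e\Gamma$ and cells at $4^e(\Gamma+(\delta,0))$.

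There are $m\le2Q$ cells in all. The cell-bin distances lie in $[\delta,4^T]$. Since $\log(1/\delta)=O(K^\theta)$ and $L/K^\theta$ is large, the range is at most $2T+\log(1/\delta)\le L$.

Consider a bin $j$ in patch $e$. Cells outside the patch are at distance at least $4^e/2$. Cells inside it are at distances $4^e\delta|w|$, for distinct vectors $w\in(4\mathbb Z+1)\times4\mathbb Z$. The sum $c_\beta=\sum_w|w|^{-\beta}$ over all such vectors is finite, because $\beta>2$. Hence

$$u_j\le c_\beta+2Q(2\delta)^\beta=c_\beta+U/2\le U,$$

so $Z^U\le U$.

The cells at the origin give $R_j\ge Q(3\cdot4^e)^{-\beta}$. Every cell outside the patch therefore has $q_{ij}\ge6^{-\beta}Q>KU$, and cannot cover $j$ under the limit. A cell inside the patch has $q_{ij}\ge6^{-\beta}U|w|^\beta/4$. At level $t$, it covers at most $\sum_jt/q_{ij}=O(t/U)$ bins, where the sum runs over its patch.

There are $TN$ bins, so the average level is

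$$\Omega(UTN/Q)=\Omega(\min\{U,\ LUN/Q\}).$$

Since $UN/Q=\Theta(K^{-\theta})$, this completes the proof of Proposition 4. ■
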